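# Expedient Irregular Cellular Learning Automata and the Chromatic Number

Claude

*Autonomous unpublished manuscript*

***Abstract*— An irregular cellular learning automaton (ICLA) places a learning automaton at each vertex of a graph. It is expedient if, on average over time, no cell does worse than pure chance, and every cell whose actions differ in quality does better. We determine when a synchronous ICLA of finite automata on a finite graph can be expedient in every memoryless environment, where the signals of different cells may be correlated. The least number of different automata needed is exactly the chromatic number of the graph. If two neighbors use the same finite automaton, and that automaton learns at all, some environment makes both worse than chance. Conversely, one finite automaton per color of a proper coloring gives expediency with no error term, and also brings every cell within any prescribed $\varepsilon>0$ of its best fixed action. If only deterministic local rules are allowed, the number needed is still at least the clique number minus two.**

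***Index Terms*— Irregular cellular learning automata, Expediency, Finite automata, Graph coloring, Regret.**

## I. Introduction

A learning automaton (LA) repeatedly selects an action and adjusts its behavior to the penalty that it receives. Since Tsetlin [2], the first requirement on such a device has been *expediency*: it should do better than an automaton that selects actions by pure chance [3]. Cellular learning automata place LAs on a lattice, where the penalty of a cell depends on its neighbors through a local rule [4]. Esnaashari and Meybodi [1] replaced the lattice by an arbitrary graph, obtaining the irregular cellular learning automaton (ICLA).

Their main theorem asserts that an ICLA of linear reward-penalty ($L_{RP}$) automata is expedient whatever the local rule. Such a guarantee matters because the designer of a network does not know the rule. Their analysis, however, is a small-step approximation, and it treats the action probabilities of neighbors as independent [1, Eq. (50)]. Section V gives two cells that are both worse than chance at every fixed learning parameter. This raises the question of whether any automata with bounded memory have the desired property.

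We answer this question for finite automata on finite graphs, with synchronous steps, memoryless environments and time-averaged penalties.

- Two neighbors that use the same finite automaton cannot be expedient in every environment (Theorem 1). The environment that defeats them correlates their signals. With two such pairs in a clique, a deterministic local rule suffices (Theorem 2).
- For every $q$ and $\varepsilon>0$ there are $q$ finite automata, depending otherwise only on the number of actions, with the following property. On every properly $q$-colored graph and in every environment, each cell does at least as well as chance and is within $\varepsilon$ of its best fixed action (Theorem 3).
- On any given graph these automata can be modified so that a cell is strictly better than chance whenever one of its actions is (Theorem 4).

Thus the number of different automata required by an expedient ICLA is the chromatic number of its graph (Theorem 5). Our automata count steps modulo a common period and have very many states. We make no claim about their efficiency.

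The closest earlier results concern one learner facing an adversary. With unbounded memory and decreasing step sizes, bandit algorithms have vanishing average regret [6], so identical copies are asymptotically no worse than chance. Over a bounded horizon, Cover [7] showed that a predictor's gains on some sequences are balanced by losses on others. Even-Dar *et al.* [8] and Kapralov and Panigrahy [9] showed how small the loss can be made; in [9] it is exponentially small in the length of the memory window. Here the loss is exactly zero with finite memory, which is possible because the adaptive part of the environment consists of the other automata.

Crowding that is worse than random is known for particular learners in the minority game [10]. Theorem 1 shows that no finite learner avoids it. Hutchcroft, Rospuskova and Tamuz [11] characterize a different task, efficient local coordination, by amenability of the graph. Our construction uses the exponential weights algorithm [12], and the idea of turning coins of unknown bias into a coin whose bias is an exact function of theirs [13].

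Section II fixes the model. Sections III and IV contain the negative and the positive results, Section V treats the $L_{RP}$ algorithm, and Section VI concludes. The longer proofs are in the appendices.

## II. Learning Automata on Graphs

### A. Finite Learning Automata

The action set is $\mathbb Z_m$, with $m\ge2$. Signals lie in $[0,1]$, and a larger signal is a larger penalty.

**Definition 1.** A *finite LA* consists of a finite set of states, an initial distribution, an action attached to each state, and two stochastic matrices numbered 0 and 1. On receiving a signal $\beta$, it draws a bit that equals 1 with probability $\beta$ and changes state according to the corresponding matrix.

No irreducibility or aperiodicity is assumed. The definition covers Tsetlin's automata [2] and discretized variable-structure automata [5].

A vector $c\in(0,1)^m$ defines the *stationary environment* that answers action $r$ with the signal $c_r$.

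**Definition 2.** An LA is *responsive* if, in some stationary environment, the limiting expected frequencies of its actions are not all $1/m$.

### B. Environments on a Graph

Let $G=(V,E)$ be a finite simple graph, whose vertices are called cells. An ICLA assigns an LA to each cell. All cells start together and act at every step. Each observes only its own signal, and their internal random choices are independent.

We write $\alpha\in\mathbb Z_m^V$ for a profile of actions, and $(r,\alpha_{-i})$ for the profile in which the action of cell $i$ is changed to $r$.

**Definition 3.** An *environment* assigns to each profile $\alpha$ a probability law for the signal vector $\beta\in[0,1]^V$, sampled afresh at each step. The *local rule* $F^i(\alpha)=\mathrm E[\beta_i\mid\alpha]$ must depend only on the actions of $i$ and its neighbors. The environment is *deterministic* if $\beta_i=F^i(\alpha)$ for all $i$.

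The local rules of [1] are deterministic environments. Correlated signals arise when, for instance, neighboring nodes use the same noisy channel.

### C. Expediency

The advantage of cell $i$ over pure chance at the profile $\alpha$ is

$$u_i(\alpha)=\frac1m\sum_r F^i(r,\alpha_{-i})-F^i(\alpha).$$

It satisfies $|u_i|\le1$ and

$$\sum_r u_i(r,\alpha_{-i})=0. \tag{1}$$

For a law $\pi$ on profiles, put

$$g_i(\pi)=\mathrm E_\pi\, u_i(\alpha),\qquad z_{ir}(\pi)=\mathrm E_\pi\, u_i(r,\alpha_{-i}),\qquad w_i(\pi)=\max_r z_{ir}(\pi).$$

We call $g_i(\pi)$ the *gain* of cell $i$. The number $w_i(\pi)$ is the gain of its best fixed action. By (1), $w_i(\pi)\ge0$, with equality exactly when all its actions have the same average penalty. We write $z_i=(z_{ir})_r$, and $\|\cdot\|$ is the Euclidean norm.

An ICLA of finite LAs is a finite Markov chain. Hence the laws of the profiles $\alpha(0),\alpha(1),\dots$ have a Cesàro limit $\bar\pi$. We abbreviate $g_i=g_i(\bar\pi)$ and $w_i=w_i(\bar\pi)$.

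**Definition 4.** In a given environment, an ICLA is

- *safe* if $g_i\ge0$ for every cell;
- *expedient* if it is safe and $g_i>0$ whenever $w_i>0$;
- *$\varepsilon$-optimal* if $g_i\ge w_i-\varepsilon$ for every cell.

Strict inequality cannot be demanded in all cases, as a constant rule shows. The benchmark in [1] is evaluated at the limiting action probabilities of the neighbors. We evaluate it at their joint law, since their actions may be correlated.

## III. Neighbors That Learn Alike

Two copies of an automaton that see the same random fluctuations draw similar conclusions from them. A small penalty for agreeing then makes both worse than chance, and is too small to remove the agreement. Two lemmas make this precise.

**Lemma 1.** Consider an ICLA of finite LAs and a family of environments with all signals in $(0,1)$. If the joint law of the bits drawn at each profile depends continuously on the parameters of the family, then so does $\bar\pi$.

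***Proof*:** Every vector of bits has positive probability at every profile. The zero pattern of the transition matrix is therefore constant, and so are the recurrent classes. The absorption probabilities and the stationary laws of the classes are unique solutions of linear systems with continuous coefficients. They determine $\bar\pi$. ■

Let $A$ be responsive, as witnessed by the stationary environment $c^1$. Define $c^0\in(0,1)^m$ by $c^0_r=(m/2-c^1_r)/(m-1)$, so that

$$\frac1m\,c^1_r+\frac{m-1}m\,c^0_r=\frac12\quad\text{for all }r. \tag{2}$$

**Lemma 2.** Let $A$ be finite and responsive. Let $\xi(0),\xi(1),\dots$ be random bits, independent of the internal choices of two copies of $A$, such that for every finite set $I$ of steps

$$\Pr[\xi(k)=1\text{ for all }k\in I]\ge m^{-|I|}. \tag{3}$$

If both copies operate in the environment $c^{\xi(k)}$ at step $k$, then

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\Pr[\alpha_1(k)=\alpha_2(k)]>\frac1m .$$

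***Proof*:** Given $\xi$, the excess probability of agreement is the squared bias of one copy. Long runs of ones produce a bias, and they have positive frequency. Appendix A gives the details. ■

**Theorem 1.** Suppose that, in an ICLA of finite LAs, two adjacent cells use the same responsive automaton. Then there is an environment in which both have negative gain.

***Proof*:** Call the cells 1 and 2, and give all other cells the signal $1/2$. Put

$$C(\alpha)=\tfrac14+\tfrac12\,\mathbf 1\{\alpha_1=\alpha_2\}.$$

At each step, with probability $\eta$, both cells receive $C(\alpha)$. Otherwise the environment draws one bit $\xi$ with $\Pr[\xi=1]=1/m$, and each cell $i\in\{1,2\}$ receives $c^\xi_{\alpha_i}$.

By (2), $F^1=F^2=(1-\eta)/2+\eta C$. Hence

$$g_1=g_2=-\frac\eta2\Big(\bar\pi\{\alpha_1=\alpha_2\}-\frac1m\Big).$$

The expression in parentheses is positive at $\eta=0$ by Lemma 2. It remains positive for small $\eta>0$ by Lemma 1. ■

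The same environment defeats automata with a continuous state if they forget. Call a time-invariant LA *forgetful* if the following holds for any two stationary environments. After $L$ steps, each taken in one of the two, the dependence of the law of its action on its initial state tends to zero as $L\to\infty$, uniformly over initial states and orders of the environments. The $L_{RP}$ automaton is forgetful, because its mean probability vector evolves by stochastic matrices with positive entries.

**Proposition 1.** If two adjacent cells use the same forgetful responsive LA, there is an environment in which $\mathrm E\,u_i(\alpha(k))$ is below a negative constant, for both cells and all large $k$.

***Proof*:** See Appendix A. ■

The shared bit can also be supplied by two further cells.

**Theorem 2.** Suppose that, in an ICLA of finite LAs, the cells $1,2,3,4$ are mutually adjacent. Suppose that cells 1 and 2 use the same responsive automaton, and that cells 3 and 4 use the same automaton as each other. Then some cell has negative gain in some deterministic environment.

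***Proof*:** Put $\xi=\mathbf 1\{\alpha_3=\alpha_4\}$ and $\varphi(\alpha)=\frac1m\sum_rc^\xi_r-c^\xi_{\alpha_1}$. By (2), the average of $\varphi$ over $\alpha_3$ is zero. For $0\le\eta<1$ and $|t|<1/2$, take

$$F^i=(1-\eta)\,c^\xi_{\alpha_i}+\eta\,C\quad(i=1,2),\qquad F^3=\tfrac12+t\varphi,$$

and give every other cell the signal $1/2$. Then

$$g_1=(1-\eta)\,\mathrm E_{\bar\pi}\varphi-\frac\eta2\Big(\bar\pi\{\alpha_1=\alpha_2\}-\frac1m\Big),\qquad g_3=-t\,\mathrm E_{\bar\pi}\varphi .$$

At $\eta=t=0$, the action sequences of cells 3 and 4 are independent and identically distributed, and they are unaffected by cells 1 and 2. The Cauchy–Schwarz inequality gives (3). By Lemmas 1 and 2, we can fix $\eta>0$ such that $\bar\pi\{\alpha_1=\alpha_2\}>1/m$ at $t=0$.

If $\mathrm E_{\bar\pi}\varphi=0$ at these parameters, then $g_1<0$. Otherwise Lemma 1 shows that $g_3<0$ for a small $t$ of the same sign as $\mathrm E_{\bar\pi}\varphi$. ■

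## IV. Expediency on a Properly Colored Graph

Let $\tau:V\to\{1,\dots,q\}$ be a proper coloring. Each cell knows only its own color.

Safety alone could be obtained by letting the colors learn in turn while the others act at random, but most of the available gain would be lost. An algorithm with small regret recovers that gain, but leaves an error of unknown sign. There is no room for such an error: in matching pennies the two gains sum to zero, so both must vanish exactly.

We therefore let a cell follow a low-regret algorithm only to an extent proportional to a profit that it is sure to earn elsewhere. That profit pays for the error.

### A. Probes and Responses

Suppose that each cell $i$ holds an action $\alpha_i$ in memory. A *probe of $\alpha$* takes $m^q$ steps, one for each $s\in\mathbb Z_m^q$, in a fixed order. At step $s$, cell $i$ plays $\alpha_i+s_{\tau(i)}$. We call the resulting profile a *shift* of $\alpha$. Let $b_i(r)$ be the bit that cell $i$ draws at the step where it plays $r$ and all other colors are unshifted.

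After a probe, a cell can form a *response*. It picks $r$ uniformly and keeps it if $b_i(r)=0$. Otherwise it picks uniformly among the other actions.

**Lemma 3.**

(a) The sum of $u_i$ over the steps of a probe is zero.

(b) Given $\alpha$ and the history before the probe, $b_i(r)$ has mean $F^i(r,\alpha_{-i})$.

(c) If $\alpha$ has law $\pi$, the response of cell $i$ equals $r$ with probability $1/m+z_{ir}(\pi)/(m-1)$.

***Proof*:** Fix the shifts of all colors other than $\tau(i)$. Since the coloring is proper, the actions of the neighbors of $i$ are then fixed, while $i$ runs through all its actions. This gives (b), and it gives (a) by (1).

Let $d_r=\mathrm E_\pi F^i(r,\alpha_{-i})$, and let $\bar d$ be the average of the $d_r$. The probability in (c) is

$$\frac{1-d_r}m+\frac{m\bar d-d_r}{m(m-1)}=\frac1m+\frac{\bar d-d_r}{m-1}.\qquad ■$$

The procedures below consist entirely of probes, so running them contributes zero gain. Each has a fixed length and starts with an empty workspace. The outcome of a run, taken jointly over all cells, is therefore independent of everything that preceded it.

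### B. Episodes

Fix positive integers $L$, $N$ and $n$. We define *episodes of level* $\ell=0,\dots,L-1$ recursively. An episode has $n$ rounds, and round $t$ produces and probes a profile $\alpha^t$. Let $\pi_\ell$ be the average of the laws of $\alpha^1,\dots,\alpha^n$ at level $\ell$.

To obtain a *level-$\ell$ response*, the cells run a new episode of level $\ell$. Each then forms a response from the probe of a round that it chooses uniformly and privately. By Lemma 3(c), two level-$\ell$ responses of cell $i$ from separate runs agree with probability $1/m+f_i^\ell$, where

$$f_i^\ell=\frac{\|z_i(\pi_\ell)\|^2}{(m-1)^2}. \tag{4}$$

At the start of an episode, each cell starts the exponential weights algorithm. From loss vectors $b^1,\dots,b^{t-1}\in[0,1]^m$ this algorithm computes a probability vector $p^t$. For every sequence of losses it guarantees [12, Theorem 2.2]

$$\frac1n\sum_{t}\langle p^t,b^t\rangle\le\min_r\frac1n\sum_t b^t(r)+\delta,\qquad \delta=\sqrt{\frac{\ln m}{2n}}. \tag{5}$$

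Round $t$ of an episode of level $\ell$ has three parts.

1. *Gates.* The following is done once for each color, and only the cells of that color keep the result. For every $j<\ell$, the cells obtain $N$ pairs of level-$j$ responses, all from separate runs. Each cell counts its agreeing pairs. Its *gate* opens if the count exceeds a threshold, and opens with a fixed probability if the count equals the threshold. These two constants are chosen so that a binomial count with parameters $\ell N$ and $1/m$ opens the gate with probability exactly $1/m$. At level 0 the gate simply opens with probability $1/m$.
2. *Actions.* Cell $i$ draws a proposal $X_i$ from its vector $p^t$. If its gate is open, it sets $\alpha_i^t=X_i$. Otherwise it chooses $\alpha_i^t$ uniformly among the other $m-1$ actions.
3. *Update.* The cells probe $\alpha^t$, and cell $i$ uses $b_i(\cdot)$ as its loss vector.

**Lemma 4.** In any environment there are numbers $\lambda_i^\ell\in[0,1]$ with the following properties.

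(a) Given the actions in $\alpha^t$ of all cells of other colors, the law of $\alpha_i^t$ is a mixture that puts weight $1-\lambda_i^\ell$ on the uniform law.

(b) $g_i(\pi_\ell)\ge\lambda_i^\ell\,(w_i(\pi_\ell)-\delta)$.

(c) $\lambda_i^\ell\le2N\sum_{j<\ell}f_i^j$.

(d) There is $N_0$, depending only on $L$ and $m$, such that if $N\ge N_0$ and $w_i(\pi_j)\ge1/L$ for some $j<\ell$, then $\lambda_i^\ell\ge1-1/L$.

***Proof*:** Let $\rho$ be the probability that the gate of $i$ opens. It is the same in every round. Put $\lambda=\lambda_i^\ell=(m\rho-1)/(m-1)$.

The count is a sum of independent bits, of which $N$ have mean $1/m+f_i^j$ for each $j<\ell$. Coupling them monotonically with bits of mean $1/m$ gives

$$0\le\rho-1/m\le N\sum_{j<\ell}f_i^j .$$

This proves $\lambda\in[0,1]$ and (c).

Gates of different colors come from separate runs. The gate of $i$ is therefore independent of the earlier rounds, of $X_i$, and of the actions of other colors in $\alpha^t$, taken together. Given these, $\alpha_i^t$ has the law that puts weight $\lambda$ on $X_i$ and weight $1-\lambda$ on the uniform law. This proves (a). Together with (1), it gives

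$$\mathrm E\,u_i(\alpha^t)=\lambda\,\mathrm E\sum_rp^t(r)\,u_i(r,\alpha^t_{-i}).$$

Taking expectations in (5) and using Lemma 3(b) now gives (b).

For (d), note that the count has variance at most $LN$. The binomial count reaches the threshold with probability at least $1/m$. By Chebyshev's inequality, the threshold is thus at most $\ell N/m+\sqrt{mLN}$. Under the hypothesis of (d), the actual count has mean at least $\ell N/m+N/(Lm)^2$. A second use of Chebyshev's inequality shows that $\rho\to1$ as $N\to\infty$, at a rate depending only on $L$ and $m$. ■

### C. Safety and $\varepsilon$-Optimality

Fix further positive integers $K,K_0,\dots,K_{L-1}$. The cells repeat the following *period* forever, erasing all stored data at its end.

- *Earning part.* For each level $j$ and each color, the cells of that color obtain level-$j$ responses. Then all cells run a new episode of level $j$. In each of its $n$ profiles, the actions of that color are replaced by the responses. Each resulting *earning profile* is played for $K_j$ steps.
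- *Main part.* For each level $\ell$, the cells run a new episode of level $\ell$ and play each of its $n$ profiles for $K$ steps.

A cell needs only a step counter modulo the period and a bounded record of actions and bits. It is therefore a finite LA, determined by its color and the parameters.

**Theorem 3.** For all $m$, $q$ and $\varepsilon>0$ there are finite LAs $A_1,\dots,A_q$ with the following property. For every finite graph with a proper $q$-coloring $\tau$, the ICLA that places $A_{\tau(i)}$ at cell $i$ is safe and $\varepsilon$-optimal in every environment.

***Proof*:** In its own turns at level $j$, a cell gains at least $f_i^j$ per step on average. Every possible loss at level $\ell$ carries the factor $\lambda_i^\ell$, which Lemma 4(c) bounds by the earnings of lower levels. Appendix B chooses the parameters so that the earnings prevail. ■

### D. Strict Improvement over Chance

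In Theorem 3 a cell may still have $g_i=0<w_i$, because its neighbors can create an opportunity during steps to which it never responds. Responding to those steps creates further opportunities for the neighbors. On a given graph, finitely many rounds of this process suffice for all environments at once.

**Theorem 4.** For every finite graph $G$ with a proper $q$-coloring $\tau$, and for all $m$ and $\varepsilon>0$, there are finite LAs $A_1,\dots,A_q$ and a constant $\kappa>0$ such that, with $A_{\tau(i)}$ at cell $i$,

$$g_i\ge\max\{w_i-\varepsilon,\ \kappa\,w_i^2\}$$

for every cell and every environment.

***Proof*:** We append iterated responses to the period. The opportunities are polynomials in the parameters of the environment, so Hilbert's basis theorem bounds the number of iterations needed. The complete proof is in Appendix C. ■

### E. The Number of Automata Needed

**Theorem 5.** Let $G$ be a finite graph and let $\tau:V\to\{1,\dots,q\}$ be any map. The following are equivalent.

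(a) $\tau$ is a proper coloring.

(b) There are finite LAs $A_1,\dots,A_q$ such that the ICLA with $A_{\tau(i)}$ at cell $i$ is expedient in every environment.

(c) For every $\varepsilon>0$ there are such LAs for which the ICLA is both expedient and $\varepsilon$-optimal in every environment.

In particular, the least number of different finite LAs that makes an ICLA on $G$ expedient in every environment is the chromatic number $\chi(G)$.

***Proof*:** Theorem 4 shows that (a) implies (c), and (c) contains (b). Assume (b), and consider the deterministic environment $F^i(\alpha)=c_{\alpha_i}$ with $c\in(0,1)^m$ not constant. Here $w_i>0$, so $g_i>0$, and every automaton in use is responsive. By Theorem 1, no two adjacent cells use the same one. ■

**Corollary 1.** The least number of different finite LAs that makes an ICLA on $G$ expedient in every deterministic environment lies between $\omega(G)-2$ and $\chi(G)$, where $\omega(G)$ is the clique number.

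***Proof*:** The upper bound follows from Theorem 5. As in its proof, all automata in use are responsive. If a clique of size $\omega$ carries at most $\omega-3$ different automata, it contains two disjoint pairs of cells with equal automata. Theorem 2 then applies. ■

For example, a rectangular grid with both sides at least 2 needs exactly two automata under the von Neumann neighborhood, and exactly four under the Moore neighborhood. In the second case a single automaton fails even against deterministic rules.

## V. Case Study: The Linear Reward-Penalty Algorithm

Consider the algorithm of [1] with two actions $s=\pm1$ and learning parameter $a\in(0,1)$. In terms of $x=p_+-p_-$, its update is

$$x'=(1-a)x+a\,s\,(1-2\beta). \tag{6}$$

### A. Two Cells That Lose to Chance

Let two adjacent cells both receive the signal 1 when their actions agree and $1/2$ otherwise. This is a deterministic rule with positive penalties. A pure-chance automaton receives $3/4$ on average, whatever its neighbor does.

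Start both cells at $x=0$. By (6) their states remain equal, and

$$x'=(1-a)x-a(s_1+s_2)/2 .$$

Hence

$$\mathrm E[x'^2\mid x]=\big(1-4a+\tfrac72a^2\big)x^2+\tfrac12a^2,$$

and $\mathrm E\,x^2\to a/(8-7a)$. The actions agree with probability $(1+\mathrm E\,x^2)/2$. The expected penalty of each cell therefore converges to

$$\frac34+\frac a{32-28a}>\frac34 .$$

Thus [1, Theorem 5] fails at every fixed $a$.

### B. The Size of the Loss

The loss does vanish as $a\to0$, in every network. Let $d_\pm$ be the current expected penalties of a cell's two actions, and put $y=d_--d_+$. The cell's expected gain at this step is $xy/2$. Moreover $s(1-2\beta)$ has conditional mean $y+x(1-d_+-d_-)$, and $d_++d_-\ge|y|$. So (6) gives

$$\mathrm E\,x'^2\le\mathrm E\big[(1-a^2)x^2+2a(1-a)(xy-x^2|y|)\big]+a^2 .$$

Let $v$ be a limit point of the time averages of $-\mathrm E[xy]$. Both $x^2$ and $x^2|y|$ are at least $(xy)^2$. Averaging over time and using Jensen's inequality gives

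$$(2-a)v^2+2(1-a)v\le a,$$

whence $v\le a/(2-a)$. A two-action $L_{RP}$ cell therefore loses at most $a/(4-2a)$ per step in the long run.

## VI. Conclusion

For synchronous finite automata, expediency in every environment is a coloring property of the network. No choice of algorithm achieves it if two neighbors share that algorithm. Whenever neighbors may differ, it can be achieved exactly and together with $\varepsilon$-optimality.

Three questions remain open. We do not know whether the common step counter can be removed, or how few states suffice. For deterministic rules, Corollary 1 leaves a gap between $\omega(G)-2$ and $\chi(G)$.

## Appendix A

***Proof of Lemma 2*:** Given the sequence $\xi$, the two copies are independent and have the same law. Let $v_k$ be the conditional law of the action at step $k$ minus the uniform law. Then

$$\Pr[\alpha_1(k)=\alpha_2(k)]=\frac1m+\mathrm E\|v_k\|^2 .$$

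Let $\nu$ be the initial distribution of $A$, let $P$ be its transition matrix in $c^1$, and let $\Pi$ be the Cesàro limit of the powers of $P$. Since $A$ is responsive, there is an action $r$ such that the function

$$h(\text{state})=\mathbf 1\{\text{its action is }r\}-1/m$$

satisfies $\gamma:=\nu\Pi h\ne0$. Choose $L$ so that $\nu P^L$ gives the transient states mass at most $|\gamma|/6$, and so that

$$\Big\|\frac1L\sum_{j<L}P^jh-\Pi h\Big\|_\infty\le\frac{|\gamma|}6 .$$

Let $k\ge L$, and suppose that $\xi=1$ on $[0,L)\cup[k,k+L)$. Let $\nu_k$ be the conditional law of the state at step $k$.

The transition matrix in $c^0$ has the same zero pattern as $P$, so a recurrent class of $P$ is never left. The function $\Pi h$ is constant on each such class and bounded by 1 in absolute value. Since $\nu P^L\Pi h=\gamma$, it follows that $|\nu_k\Pi h-\gamma|\le|\gamma|/3$. Consequently

$$\Big|\frac1L\sum_{j<L}\nu_kP^jh\Big|\ge\frac{|\gamma|}2,\qquad\text{and so}\qquad\frac1L\sum_{j<L}\|v_{k+j}\|^2\ge\frac{\gamma^2}4 .$$

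By (3), the assumed event has probability at least $m^{-2L}$. Averaging over $k$ shows that the lower limit in the lemma is at least $1/m+m^{-2L}\gamma^2/4$. ■

***Proof of Proposition 1*:** By forgetfulness, the law of the action in $c^1$ converges, uniformly over initial states, to a single limit. Let $\gamma>0$ be the distance of this limit from the uniform law. Choose $L_1$ so that after $L_1$ steps in $c^1$ the distance is at least $\gamma/2$ from every initial distribution. Put $\sigma=m^{-L_1}\gamma^2/4$. Choose $L\ge L_1$ so that after any $L$ steps in $c^0$ and $c^1$, the action laws from any two initial states are within $\sigma/2$ of each other.

Use the environment of Theorem 1, and let $k\ge L$. With probability at least $1-L\eta$, none of the $L$ steps preceding $k$ uses the signal $C$. Condition on this event, on the two states at step $k-L$, and on the $L$ shared bits. The two actions at step $k$ are then independent. Their laws differ from the uniform law by vectors $v,v'$ with

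$$\langle v,v'\rangle\ge\|v\|^2-\sigma/2 .$$

The last $L_1$ bits all equal 1 with probability $m^{-L_1}$, so $\mathrm E\|v\|^2\ge\sigma$. Therefore

$$\Pr[\alpha_1(k)=\alpha_2(k)]-\frac1m\ge(1-L\eta)\frac\sigma2-L\eta,$$

which is positive for small $\eta$. The expected gain of each cell at step $k$ is $-\eta/2$ times the left side. ■

## Appendix B

***Proof of Theorem 3*:** Choose the parameters in the following order.

1. Take $L\ge3/\varepsilon$, and take $N\ge N_0$ as in Lemma 4(d).
2. Put $\theta=1/(16Nq)$.
3. Take $n$ so large that $\delta\le\theta^L/(8NL)$.
4. Let $H$ be the number of probe steps in a period. It does not depend on $K$ or the $K_j$. Take a multiple $K$ of $\theta^{-L}$ with $K\ge2H$, and put $K_j=K\theta^{j+1}$.

None of these choices depends on the graph or the environment. Fix a cell and omit its index. Write $w^\ell=w(\pi_\ell)$, and let $\Gamma$ be the cell's expected total gain in one period.

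*Safety.* Probe steps contribute nothing to $\Gamma$, by Lemma 3(a).

Consider the earning profiles of level $j$. In the turn of the cell's own color, its response is independent of the new episode, and its neighbors play their actions from that episode. By Lemma 3(c) and (1), its gain averaged over the $n$ profiles is

$$\frac{\|z(\pi_j)\|^2}{m-1}\ge f^j .$$

In the turn of another color, the substituted responses are independent of the new episode. Lemma 4(a) therefore still holds for the modified profile, and by (1) the gain is at least $-\lambda^j$. Adding the main part by Lemma 4(b), we get

$$\frac\Gamma n\ge\sum_jK_jf^j+K\sum_\ell\lambda^\ell w^\ell-\sum_\ell(qK_\ell+K\delta)\lambda^\ell .$$

By Lemma 4(c), the last sum is at most

$$\sum_jf^j\cdot2N\sum_{\ell>j}(qK_\ell+K\delta)\le\sum_jf^j\,(4Nq\theta K_j+2NL\delta K)\le\frac12\sum_jK_jf^j .$$

The final inequality uses $K\theta^L\le K_j$. Hence

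$$\Gamma\ge\frac n2\sum_jK_jf^j+nK\sum_\ell\lambda^\ell w^\ell\ge0. \tag{7}$$

Periods are independent and identically distributed, so $g=\Gamma/T$, where $T$ is their length. This proves safety.

*$\varepsilon$-optimality.* A period has $nKL$ steps in which main profiles are played. The number of other steps is

$$nq\sum_jK_j+H\le2nqK\theta+H\le nK,$$

which is at most $T/L$. Since $w(\cdot)$ is convex and at most 1,

$$w\le\frac{nK}T\sum_\ell w^\ell+\frac1L .$$

Together with (7) and $nK/T\le1/L$, this gives

$$w-g\le\frac1L\sum_\ell(1-\lambda^\ell)w^\ell+\frac1L .$$

Consider the first level, if any, with $w^\ell\ge1/L$. Its term in the sum is at most 1. Every earlier term is below $1/L$, and every later term is at most $1/L$ by Lemma 4(d). If there is no such level, all terms are below $1/L$. The sum is thus at most 2, and $w-g\le3/L\le\varepsilon$. ■

## Appendix C

***Proof of Theorem 4*:** Take the construction of Theorem 3 with $\varepsilon/2$, and call its period the *basic period*.

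*Step 1: Iterated responses.* A *sampler* is a procedure of fixed length, made of probes and started with an empty workspace, that leaves each cell holding an action. We use the same symbol for a sampler and for the law of its output.

Let $\mathcal L_0$ be the finite list of samplers for all shifts of all episode profiles and all earning profiles. The law of the profile at each step of the basic period belongs to $\mathcal L_0$.

For a sampler $\pi$ and a color $h$, define the sampler $\pi^h$ as follows. Run $\pi$, probe its output, and let the cells of color $h$ form responses. Then run $\pi$ again, and replace the actions of color $h$ by these responses.

For $d\ge1$, let $\mathcal M_d$ be the list of all $\pi^h$ with $\pi\in\mathcal L_{d-1}$ and $1\le h\le q$. Let $\mathcal L_d$ be the list of all shifts of members of $\mathcal M_d$. For a cell $i$, put

$$Z_{-1}=\sum_jf_i^j,\qquad Z_d=\sum_{\pi\in\mathcal L_d}\|z_i(\pi)\|^2\quad(d\ge0).$$

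*Step 2: Gains of the new samplers.* Every $\pi\in\mathcal L_d$ has one of the following two properties.

(i) Given the actions of the other colors, the law of $\alpha_i$ is a mixture that puts weight at least $1-2NZ_{-1}$ on the uniform law.

(ii) $\alpha_i$ is independent of the actions of the other colors, and its law is within $\sqrt{Z_e}$ of the uniform law for some $e$ with $-1\le e\le d-1$.

For $d=0$, property (ii) holds in the earning profiles of the cell's own color, by Lemma 3(c) and (4). Property (i) holds in the other profiles, by Lemma 4(a) and (c). Both properties survive a shift, and they survive the replacement of another color by independent responses. Replacing the cell's own color in a member of $\mathcal L_{d-1}$ gives (ii) with $e=d-1$. The claim follows by induction.

Now let $\pi\in\mathcal L_{d-1}$. If $h=\tau(i)$, then $g_i(\pi^h)=\|z_i(\pi)\|^2/(m-1)$. If $h\ne\tau(i)$, then $\pi^h$ inherits (i) or (ii) from $\pi$. In the first case $g_i(\pi^h)\ge-2NZ_{-1}$. In the second case (1) and the Cauchy–Schwarz inequality give $g_i(\pi^h)\ge-\sqrt{Z_eZ_d}$, with $e\le d-2$. Thus

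$$\sum_{\pi\in\mathcal M_d}g_i(\pi)\ge\frac{Z_{d-1}}{m}-|\mathcal M_d|\Big(2NZ_{-1}+\max_{-1\le e\le d-2}\sqrt{Z_eZ_d}\Big). \tag{8}$$

*Step 3: A finite depth suffices.* For each profile $\alpha$ and each $b\in\{0,1\}^V$, let $Q(b\mid\alpha)$ be the probability that the cells draw the bits $b$ at $\alpha$. There are finitely many such numbers, and $F^i(\alpha)=\sum_bb_i\,Q(b\mid\alpha)$. A sampler has finite length, so each $z_{ir}(\pi)$ is a polynomial in these numbers, with coefficients that do not depend on the environment.

Let $J_d(i)$ be the ideal generated by the polynomials $z_{ir}(\pi)$ with $r\in\mathbb Z_m$ and $\pi\in\mathcal L_0\cup\dots\cup\mathcal L_d$. By Hilbert's basis theorem, an ascending chain of ideals in a real polynomial ring in finitely many variables is eventually constant. Since $V$ is finite, there is $D\ge1$ with $J_D(i)=J_{D-1}(i)$ for every cell.

Each generator of depth $D$ is then a combination of earlier generators with polynomial coefficients. These coefficients are bounded when all $Q(b\mid\alpha)$ lie in $[0,1]$. Hence there is $B\ge1$ such that, for every cell and every environment,

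$$Z_D\le B\,(Z_0+\dots+Z_{D-1}). \tag{9}$$

*Step 4: The new period.* For a large integer $t$, put $W_d=t^{(D-d)^2}$ for $0\le d\le D$. The new period first repeats the basic period $W_0$ times. Then, for $d=1,\dots,D$, it runs each sampler in $\mathcal M_d$ once and plays its output for $W_d$ steps. This again defines one finite LA for each color. Put

$$S=\sum_{e=-1}^{D-1}W_{e+1}Z_e .$$

Then $Z_e\le S/W_{e+1}$ for $e<D$, and $Z_D\le BS$ by (9).

By (7), each basic period has expected gain at least $Z_{-1}/2\ge Z_{-1}/m$. Together with the positive terms of (8), weighted by $W_d$, this gives at least $S/m$. The negative terms are controlled by the following bounds, in which $1\le d\le D$ and $e\le d-2$:

$$W_dZ_{-1}\le\frac{W_d}{W_0}\,S\le\frac St,$$

$$W_d\sqrt{Z_eZ_d}\le\frac{W_d\,S}{\sqrt{W_{d-1}W_{d+1}}}=\frac St\qquad(d<D),$$

$$W_D\sqrt{Z_eZ_D}\le S\sqrt{B/t}.$$

The numbers $D$, $B$, $N$ and $|\mathcal M_d|$ do not depend on $t$. For large $t$, the expected gain in the new period is therefore at least $S/(2m)$, for every cell and every environment.

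The law of the profile at every step, including the probe steps, belongs to $\mathcal L_0\cup\dots\cup\mathcal L_D$. Hence

$$w_i^2\le\max_{0\le d\le D}Z_d\le BS .$$

If $T'$ is the length of the new period, we obtain $g_i\ge w_i^2/(2mBT')$.

Finally, the fraction of steps outside the basic periods tends to zero as $t\to\infty$. Those steps increase $w_i-g_i$ by at most twice that fraction. For large $t$ we therefore also have $g_i\ge w_i-\varepsilon$. ■
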